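\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\gen}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mean}[1]{\langle #1\rangle}

\begin{document}

\title{How can label-blind herding make cooperation win?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider agents who revise their strategy in a Prisoner's Dilemma in two ways. With probability $1-\zeta$ they defect, which is the dominant strategy. With probability $\zeta$ they herd. We require herding to be \emph{label-blind}: an agent notices who agrees with it, but not which strategy is cooperation. In the mean-field limit, a cooperative minority then never becomes a majority. We prove that on lattices it can.
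(i) On the line, with neighbors at distances $1$, $2$ and $5$, we give an explicit rule that only counts neighbors and never opposes the local majority. From independent initial strategies with any positive density of cooperators, the long-run level of cooperation tends to \emph{one} as $\zeta\uparrow1$. The reason is that defections pin the walls between domains and drive them into the territory of the defectors.
(ii) In every dimension and for every $\zeta<1$, label-blind rules of finite range that also use the \emph{positions} of the neighbors, and need not be conformist, bring cooperation arbitrarily close to $\zeta$ from any initial state. No rule can exceed $\zeta$.

\emph{Keywords: Prisoner's Dilemma, social herding, nonlinear voter model, dominated strategies, Brownian ratchet}
\end{abstract}

\section{Introduction}

\emph{Cooperation} is strictly dominated in the one-shot Prisoner's Dilemma, so any account of its spread needs a further ingredient. Most of the known ones let cooperators recover their costs \cite{nowak}. Social influence has been used in three main ways:
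\begin{itemize}
\item \emph{protecting a majority:} conformity stabilizes cooperation once it is common \cite{henrich};
\item \emph{assisting clusters:} on networks, conformity can help cooperators when agents also copy successful neighbors \cite{mengel,pena,szolnoki};
\item \emph{protecting a minority:} an advantage to rare strategies keeps dominated strategies alive \cite{hofbauer,mv}.
\end{itemize}

Schweitzer, Mavrodiev and Tessone \cite{smt} asked for much more. In their model every strategic decision is a defection, whatever the neighbors do. All other decisions are made by herding, which knows no payoffs and attaches no value to either strategy. Can such herding turn a few cooperators into a majority? They report that it can if it is nonlinear. However, their mechanism breaks ties in favor of cooperation (see Sect.~4), so the herding agents must know which strategy to favor.

In this paper we remove that knowledge. Herding treats the two strategies exactly alike, and the only asymmetry in the model is the temptation to defect. The natural guess is that cooperation then cannot grow beyond one half. The guess is right in the mean-field limit, and for monotone rules started from a random minority (Proposition~\ref{prop}). It also agrees with the closest rigorous result we know, by Mertikopoulos and Viossat \cite[Prop.~3]{mv}. For two strategies in a well-mixed population, they show that a slightly dominated strategy keeps a share near one half if imitation favors rarity. If imitation favors frequency, it takes over from an initial majority.

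We show that the guess fails on lattices. Theorem~\ref{thm:line} gives a one-dimensional conformist rule under which rare cooperators take over almost the whole population when $\zeta$ is close to one. Theorem~\ref{thm:all} finds the exact limit of label-blind herding in every dimension, when agents may also see how their neighbors are arranged. Noise is known to reverse or bias selection when the competing types have different ecological effects or different ranges of influence \cite{constable,minors}. To our knowledge, a takeover caused by the disadvantage itself, under a rule that is the same for both types, has not been proved before.

Why does this matter? First, it shows that nobody needs to prefer cooperation, or to profit from it, for cooperation to be selected. Second, the mechanism behind Theorem~\ref{thm:line} is simple. Temptation leaves lone defectors among cooperators, but no lone cooperators among defectors. If these dissenters block a diffusing domain wall, they rectify its motion. This is the idea of the Brownian ratchet \cite{peskin}, and the resulting motion against the applied bias resembles absolute negative mobility \cite{eichhorn,cividini}.

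\section{Basic Model}

\subsection{Strategic and herding revisions}

Agent $i$ has a strategy $\theta_i\in\{0,1\}$, where $1$ means cooperation. Each agent revises at rate one. With probability $1-\zeta$ it acts strategically and sets $\theta_i=0$. We call such a revision a \emph{lapse}. With probability $\zeta$ it herds, and switches with a probability that depends on the strategies in a finite neighborhood. The herding rule is \emph{label-blind} if this probability is unchanged when $0$ and $1$ are exchanged everywhere.

\subsection{Specifying the herding rule}

A \emph{counting rule} switches with probability $g(k_i)$, where $k_i$ is the number of neighbors who disagree with $i$. These are the nonlinear voter models \cite{cox}, and they are label-blind. The table of rates in \cite{smt}, with $\alpha_0=0$, is the case $g=(0,\alpha_1,\alpha_2,1-\alpha_1,1)$.

Our main rule lives on $\Z$. The neighbors of $i$ are $i\pm1$, $i\pm2$, $i\pm5$, and
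\begin{equation}\label{rule}
\begin{array}{c|ccccccc}
k&0&1&2&3&4&5&6\\\hline
g(k)&0&0&0&1&\eps&\eps&\eps
\end{array}
\qquad 0<\eps\le\tfrac1{30}.
\end{equation}
Thus agents switch readily in a tie, follow an opposing majority slowly, and never leave a majority.

\subsection{Dynamics on the line}

For the rule \eqref{rule} we rescale time so that $i$ switches at rate $g(k_i)+\delta\theta_i$, with $\delta=(1-\zeta)/\zeta$. Let $\gen$ be the generator. Let $\gen_0$ and $P_t$ be the generator and semigroup of \emph{pure herding}, $\delta=0$. We build all processes from independent Poisson clocks, of rate $1$ for herding and $\delta$ for lapses \cite{liggett}. Influence then has finite speed: for $x\ge Ct$, it travels a distance $x$ in time $t$ with probability at most $Ce^{-cx}$. The constants $c,C>0$ may depend on $\eps$, but not on $\delta$.

There is a \emph{wall} at $i$ if $\theta_i\ne\theta_{i+1}$. A \emph{run} is a maximal constant interval, and a \emph{step} is a configuration with exactly one wall. A site is a \emph{tie} if $k_i=3$, and \emph{strict} if $k_i\ge4$. We put
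\[
h_i=\#\{a\in\{1,2,5\}:\theta_i\ne\theta_{i+a}\},\qquad s_i=\mathbf 1\{k_i\ge4\},
\]
and we let $u_i^r$ indicate that $[i-r,i+r]$ contains at least two walls. A switch at $i$ changes the \emph{energy} $\sum_jh_j$ by $6-2k_i$. As is usual for threshold rules \cite{goles}, herding never raises the energy. Each strict switch lowers it by at least $2$.

\section{Results on the Lattice}

\subsection{Two routes to cooperation}

\begin{theorem}\label{thm:line}
Fix the counting rule \eqref{rule} and $\gamma>0$. There is $\zeta_0<1$ such that for each $\zeta\in(\zeta_0,1)$ there is $N$ with the following property. If the initial configuration contains $N$ consecutive cooperators, then every finite interval $J$ with $|J|\ge N$ satisfies
\[
\liminf_{t\to\infty}\ \frac1{|J|}\sum_{i\in J}\Prob(\theta_i(t)=1)\ \ge\ 1-\gamma .
\]
In particular, if the initial strategies are independent with any common density $f(0)>0$ of cooperators, then $\liminf_{t\to\infty}\Prob(\theta_i(t)=1)\ge1-\gamma$.
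\end{theorem}

At $\zeta=1$ and $f(0)=1/2$, symmetry keeps the density at $1/2$ forever. A small temptation to defect therefore raises it to almost one.

\begin{theorem}\label{thm:all}
\textup{(a)} For every herding rule, $\limsup_{t\to\infty}\Prob(\theta_i(t)=1)\le\zeta$.

\textup{(b)} For every $d\ge1$ and $\gamma\in(0,1)$ there are an integer $r$ and a label-blind rule of finite range on $\Z^d$, invariant under all lattice symmetries, with the following property. For every $\zeta\le1-\gamma$, every initial configuration and every cube $Q$ of side $r$,
\[
\liminf_{t\to\infty}\ \frac1{|Q|}\sum_{i\in Q}\Prob(\theta_i(t)=1)\ \ge\ \zeta-\gamma .
\]
\end{theorem}

The rule in (b) is not a counting rule. It is not conformist either, and it can introduce a strategy that is absent. We prove Theorem~\ref{thm:line} in Sects.~3.2--3.5 and Theorem~\ref{thm:all} in Sect.~3.6.

\subsection{Clearing irregular patterns}

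The rule \eqref{rule} is not monotone, so comparison by coupling is not available. We use the energy instead. This subsection and the next concern pure herding.

\begin{lemma}\label{lem:unlock}
If a run of length at most $10$ contains $i$, then with probability at least $c$ a strict switch occurs within distance $C$ of $i$ in one time unit.
\end{lemma}

\begin{proof}
Call a configuration \emph{locked} if no finite sequence of tie switches, possibly empty, leads to a configuration with a strict site. Tie switches preserve this property. In a locked configuration,
\begin{equation}\label{two}
\text{two neighbors with the same strategy cannot both have } k\ge3,
\end{equation}
since switching one would make the other strict. We show that a locked configuration has no finite run.

\emph{Length one.} Consider a maximal interval of runs of length one. It is not $\Z$, because the alternating configuration has $k=4$. By reflection, assume it is $[a,b]$ with $a$ finite and $b\le\infty$. Site $a$ disagrees with $a-2$ and $a\pm1$. So it is a tie, and it agrees with $a+2$ and $a+5$. The configuration alternates on $[a-1,b+1]$, and hence $a<b\le a+3$. Likewise $b$ is a tie and agrees with $b\pm5$.

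The case $b=a+2$ contradicts \eqref{two}. If $b=a+3$, switching $a$ leaves a maximal interval of two sites. We may therefore assume $a=0$, $b=1$ and
\[
(\theta_{-2},\dots,\theta_6)=(0,0,1,0,1,1,y,1,0).
\]
Suppose $y=0$, and switch site $0$. Then site $2$ disagrees with $0,1,4$ and site $3$ with $-2,1,4$, against \eqref{two}. So $\theta_4=1$. Reflecting by $i\mapsto1-i$ and exchanging the strategies gives $\theta_{-3}=0$. Now switch $0$, then $2$ (which disagrees with $-3,0,1$), and then $3$ (which disagrees with $-2,1,2$). Site $4$ then disagrees with $-1,2,3,6$, a contradiction.

\emph{Length two.} The adjacent runs have length at least two. So both sites of the run have $k\ge3$, against \eqref{two}.

\emph{Greater length.} Let $[1,m]$ be a shortest finite run among all locked configurations, so $m\ge3$. Site $m$ disagrees with $m+1$ and $m+2$. It also disagrees with $m-5$ if $m\le5$, and with $m+5$ if $m\ge5$. Switching it gives a shorter run, a contradiction.

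Hence every configuration in the statement admits a finite sequence of allowed switches whose last one is strict. The sequence depends on finitely many coordinates, and these configurations form a compact set. So finitely many sequences suffice. Each is carried out in unit time with probability bounded below.
\end{proof}

\begin{lemma}\label{lem:diss}
For $r\ge1$, $\displaystyle u_i^r\le C\int_0^{Cr^2}\sum_{|j-i|\le Cr}P_ts_j\,dt$.
\end{lemma}

\begin{proof}
If $u_i^r=1$, take a run between two consecutive walls in $[i-r,i+r]$. In a run longer than $10$, only the end sites can switch. So while our run and the two adjacent runs are all longer than $10$, its two walls perform independent simple random walks. With probability at least $c$, such walks meet by time $r^2$ before either has moved by $3r$. In that case a run of length at most $10$ has appeared within distance $Cr$ of $i$, and Lemma~\ref{lem:unlock} applies. Finally, strict switches at $j$ occur at rate $\eps s_j$.
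\end{proof}

\begin{lemma}\label{lem:coarse}
For every configuration, every $t\ge1$ and every finite interval $J$ with $|J|\ge t^2$, we have $\sum_{i\in J}P_th_i\le C|J|\,t^{-1/4}$.
\end{lemma}

\begin{proof}
Replace the configuration by its periodic extension from $J$. By finite speed this changes the sum by at most $Ct$. Let bars denote expectations averaged over a period. Then $\bar h'\le-2\eps\bar s$, so $\bar h$ decreases and $\int_0^\infty\bar s\le C$. Walls at sites with $u_i^r=0$ are more than $r$ apart, so $\bar h\le C/r+C\bar u^r$. Integrating over $[0,t]$ and using Lemma~\ref{lem:diss} gives $t\bar h(t)\le Ct/r+Cr^3$. Take $r=\lceil t^{1/4}\rceil$.
\end{proof}

\subsection{Calculating the drift}

We write a finite word for the configuration in which it is preceded by cooperators and followed by defectors. A lapse $j$ sites behind the last cooperator of a step produces $A_j=0\,1^j$, $j\ge0$.

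A step has energy $1+2+5=8$, so $A_j$ has energy at most $14$. A configuration with at least three walls and no run shorter than $5$ has energy at least $24$. By Lemma~\ref{lem:unlock}, pure herding therefore takes $A_j$ to a step in a time with an exponential tail, uniformly in $j$. Until then the total switching rate is bounded. Afterwards the wall is a symmetric random walk.

Let $\chi$ be the expected net gain of cooperators until a step is reached, and put $\chi_j=\chi(A_j)$. Including the lapse itself, the total gain is $\psi_j=\chi_j-1$. These numbers are bounded, and the expected gain up to time $t$ is $\psi_j+O(e^{-ct})$, uniformly in $j$.

\begin{lemma}\label{lem:drift}
The series $v=\sum_{j\ge0}\psi_j$ converges, and $v>2$.
\end{lemma}

\begin{proof}
Reversing a word and exchanging $0$ and $1$ changes the sign of $\chi$. Thus $\chi(001)=-\chi_2$ and $\chi_1=\chi(0101)=0$. Also $\chi_0=0$.

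In a step, the five sites on either side of the wall have $k=3,2,1,1,1$, counted from the wall. The lone defector of $A_j$ changes $k$ by one at each of its neighbors. In the word $B=0111101$ the seven sites have $k=5,1,2,2,2,3,4$, and all other sites have $k\le2$. This gives the following complete list of moves, where the sign shows whether a cooperator is gained or lost.
\[
\begin{array}{l|l|l}
&\text{rate }1&\text{rate }\eps\\\hline
A_2&A_3\,(+),\ 001\,(-)&A_1\,(-),\ \text{step}\,(+)\\
A_3&A_4\,(+),\ A_2\,(-),\ 0101\,(-)&\text{step}\,(+)\\
A_4&A_3\,(-)&\text{step}\,(+)\\
A_5&A_6\,(+)&A_4\,(-),\ \text{step}\,(+)\\
B&A_6\,(+)&A_4\,(-),\ A_1\,(+)\\
A_6&A_7\,(+),\ A_5\,(-),\ B\,(-)&\text{step}\,(+)\\
A_j,\ j\ge7&A_{j+1}\,(+),\ A_{j-1}\,(-)&\text{step}\,(+)
\end{array}
\]
The rows $A_5$ and $B$ show the ratchet: fast moves cannot carry the wall any closer to the lone defector.

The first three rows give
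\[
(3+2\eps)\chi_2=\chi_3,\quad(3+\eps)\chi_3=\chi_2+\chi_4-1+\eps,\quad(1+\eps)\chi_4=\chi_3-1+\eps .
\]
Eliminating $\chi_2$ and $\chi_4$ shows that all three values are negative. Hence $\chi_2\ge\chi_3/3$, $\chi_4\ge\chi_3-1$ and $3\chi_3\ge\chi_2+\chi_4-1$. It follows that
\[
\chi_2\ge-\tfrac25,\qquad\chi_3\ge-\tfrac65,\qquad\chi_4\ge-\tfrac{11}5,\qquad\textstyle\sum_{j\le4}\psi_j\ge-\tfrac{44}5 .
\]
The other rows give $\chi(B)=\chi_5$ and
\begin{align*}
(1+2\eps)\psi_5&=\psi_6+1-2\eps+\eps\chi_4,\\
(3+\eps)\psi_6&=\psi_7+2\psi_5-1,\\
(2+\eps)\psi_j&=\psi_{j+1}+\psi_{j-1}\qquad(j\ge7).
\end{align*}
By boundedness, $\psi_j=q^{j-6}\psi_6$ for $j\ge6$, where $q<1$ solves $q+1/q=2+\eps$. Therefore $2\psi_5=1+(1+1/q)\psi_6$ and
\[
\big[(1+1/q)(1+2\eps)-2\big]\psi_6=1-6\eps+2\eps\chi_4 .
\]
For $\eps\le1/30$ we have $q\ge5/6$. The bracket lies in $(0,26/75]$, and the right side is at least $49/75$. So $\psi_6\ge49/26$, $\psi_5>0$ and $v\ge6\cdot\frac{49}{26}-\frac{44}5>2$.
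\end{proof}

\subsection{Competition between domains}

Lemma~\ref{lem:drift} suggests that a single wall advances at speed $v\delta$. We must show that this small drift prevails in arbitrary surroundings. Fix $\gamma\le1/4$ and put
\[
L=\lceil\delta^{-5/4}\rceil,\qquad T\in[\delta^{-5/2},2\delta^{-5/2}],\qquad H_*=L\delta^{1/20}.
\]
Block $z\in\Z$ is \emph{good} if $[zL-L,zL+L]$ contains at most $\gamma L$ defectors and $\sum_{|i-zL|\le3L}h_i\le H_*$.

\begin{lemma}\label{lem:block}
Run the dynamics in $\Lambda=[-5L,5L]$, with the strategies outside $\Lambda$ set by an arbitrary adapted control. If block $0$ is good at time $0$, then blocks $\pm1$ are both good at time $T$ with probability at least $1-p$. Here $p=p(\delta,\gamma,\eps)\to0$ as $\delta\to0$.
\end{lemma}

\begin{proof}
\emph{Step 1: smoothed observables.} Let $\tau=\lceil\log^2\delta\rceil$ and $\ell=\tau^2$. A quantity is \emph{negligible} if it is smaller than every power of $\delta$. We write $F\lesssim F'$ if $F\le\tau^CF'$ up to a negligible term. In time $O(\tau)$, influence travels a distance $\ell/2$ with negligible probability.

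Take the weights $w_i=\exp\{-|i|/(3L-|i|)\}$ for $|i|<3L$, and $w_i=0$ otherwise. For each fixed $C$,
\begin{equation}\label{w}
|w_i-w_j|\lesssim w_i/L\qquad\text{if }|i-j|\le\tau^C .
\end{equation}
Indeed, the logarithmic derivative is at most $C\tau^2/L$ where $3L-|i|\ge L/\tau$, and the weights are negligible elsewhere. Define
\[
W=\sum w_i,\quad M=\sum w_i\theta_i,\quad H=\sum w_ih_i,\quad S=\sum w_is_i,\quad U=\sum w_iu_i^{4\ell}.
\]
In the spirit of the perturbed test function method \cite{kushner}, we work with $\tilde F=P_\tau F$. All functions are evaluated on the configuration in $\Lambda$, extended by zeros. Sites near or beyond the ends of $\Lambda$ have negligible influence on them. The estimates below therefore hold for every control.

A wall is \emph{isolated} if there is no other wall within distance $3\ell$. A site $j$ is
\begin{itemize}
\item \emph{close} if it is within distance $\ell$ of an isolated wall;
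\item \emph{quiet} if it is not close and $\theta$ is constant on $[j-\ell,j+\ell]$ with at most one exception;
\item \emph{irregular} otherwise. In this case $u_j^{4\ell}=1$.
\end{itemize}
Let $K$ be the total weight of the isolated walls and $G$ that of the irregular sites. If a configuration is constant with at most two exceptions, herding can only remove the exceptions, and it removes each at rate $\eps$. Together with finite speed this gives
\begin{equation}\label{basic}
\tilde H\lesssim K+G,\qquad K+G+\tilde U+|M-\tilde M|\lesssim H .
\end{equation}

\emph{Step 2: the effect of one switch.} Couple two pure herding processes that differ initially only at $j$. Up to negligible probability, they differ at time $\tau$ only within $\ell/2$ of $j$, and their values there depend only on the initial window $[j-\ell,j+\ell]$. So a switch at $j$ changes $\tilde M$ and $\tilde H$ by $\lesssim w_j$. If $j$ is quiet, both changes are negligible.

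Now let $j$ be close to an isolated wall at $i$. We may replace the configuration by a step. After a lapse at $j$, both processes are steps at time $\tau$, up to negligible probability. By \eqref{w}, the lapse changes $\tilde H$ by $\lesssim w_i/L$. If $j$ lies $m$ sites behind the last cooperator, the lapse changes $\tilde M$ by $w_i\psi_m$, with an error $\lesssim w_i/L$. Summed over all $j$ close to this wall, the main terms give $(v+o(1))w_i$.

\emph{Step 3: generator estimates.} The formula for the change of energy and \eqref{w} give $\gen_0H+2\eps S\lesssim H/L$. At a wall with no other wall within distance $10$, the two ties contribute $\pm(w_i-w_{i+1})$ to $\gen_0M$. Every other site that can switch has two walls within distance $15$. So $|\gen_0M|\lesssim U+H/L$.

Since $\gen_0$ commutes with $P_\tau$, we can combine these bounds with Step 2 and \eqref{basic}. Using $v>2$ and $\tau^C/L=o(\delta)$, we obtain
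\begin{gather}
\gen\tilde H+2\eps\tilde S\lesssim K/L+\delta G,\label{genH}\\
R:=(\delta K-\gen\tilde M)_+\lesssim\tilde U+\delta G.\label{genM}
\end{gather}
By Step 2, the martingale part $X_t$ of $\tilde M(\theta(t))$ has predictable quadratic variation growing at a rate $\lesssim K+G$.

\emph{Step 4: irregular sites are rare.} We first bound the energy crudely. For $t\le2\tau$, finite speed and the initial condition give $\E H(\theta(t))\lesssim H_*$. For $t\ge t_0:=\delta^{-1/4}$, compare with pure herding started at time $t-t_0$. Each intervening lapse affects at most $Ct_0$ sites on average. Lemma~\ref{lem:coarse} then gives
\begin{equation}\label{crude}
\E\sum_{|i|\le4L}h_i(\theta(t))\le CL(t_0^{-1/4}+\delta t_0^2)\le CL\delta^{1/16}=o(H_*).
\end{equation}
Write $\mean F=\E\int_0^TF(\theta(t))\,dt$. By \eqref{basic} and these two bounds, the first $2\tau$ and the last $\tau^C$ time units contribute $\lesssim H_*$ to $\mean G$ and $\mean{\tilde U}$.

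Lemma~\ref{lem:diss} gives $\tilde U\lesssim\int_0^{C\ell^2}P_s\tilde S\,ds$. For $s\le C\ell^2$, with probability at least $1/2$ no lapse clock rings within distance $\ell^3$ of a given site during $[t,t+s]$. This event is independent of the past and of the herding clocks. Applying it to each term of $\tilde S$ gives $\E P_s\tilde S(\theta(t))\lesssim\E\tilde S(\theta(t+s))$. Integrating in $t$ and using \eqref{genH}, we find
\begin{equation}\label{U}
\mean{\tilde U}\lesssim H_*+\mean{\tilde S}\lesssim H_*+\mean K/L+\delta\mean G .
\end{equation}

Next we bound the probability that $j$ is irregular at a time $t\ge2\tau$. Let $n_1$ and $n_2$ count the lapse clocks that ring within distance $6\ell$ of $j$ during $(t-\tau,t]$ and $(t-2\tau,t-\tau]$, respectively. Up to negligible terms there are three cases.
\begin{itemize}
\item The case $n_1=0$ contributes at most $\E P_\tau u_j^{4\ell}(\theta(t-\tau))$.
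\item If $n_1=1$ and $n_2=0$, there must be a wall within $2\ell$ of $j$ at time $t-\tau$, since otherwise $j$ would not be irregular. As $n_1$ is independent of the earlier history, this case contributes $\lesssim\delta\sum_{|i-j|\le2\ell}\E P_\tau h_i(\theta(t-2\tau))$.
\item The case $n_1+n_2\ge2$ has probability $\lesssim\delta^2$.
\end{itemize}
Summing with weights, integrating and using \eqref{basic}, we get
\begin{equation}\label{G}
\mean G\lesssim H_*+\mean{\tilde U}+\delta\mean{K+G}+\delta^2LT .
\end{equation}
Insert \eqref{U} into \eqref{G} and absorb the terms $\delta\mean G$. Since $\delta^2T\le2\delta^{-1/2}$, this gives $\mean G\lesssim L\delta^{-1/2}+\delta\mean K$. Then \eqref{genM} and \eqref{U} give $\mean R\lesssim H_*+\mean K/L$. On the other hand, $0\le\tilde M\le W\le6L$ implies $\delta\mean K\le7L+\mean R$. Consequently
\begin{equation}\label{final}
\mean{K+G}\le CL/\delta=o(T),\qquad\mean R=o(L),\qquad\E X_T^2\lesssim L/\delta\le L^2\delta^{1/4}.
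\end{equation}

\emph{Step 5: conclusion.} Put $\eta=\gamma/25$. By \eqref{final} and the inequalities of Markov and Doob, the following hold with probability $1-o(1)$:
\begin{itemize}
\item[(i)] $\tilde M$ does not fall by more than $\eta L$ over any subinterval of $[0,T]$;
\item[(ii)] $K+G<\eta/14$ at some time $t^*\le T$.
\end{itemize}
At time $t^*$, all sites of the interval $\{i:w_i\ge\eta/7\}$ are quiet, so they share one background strategy. The other sites have total weight at most $6\eta L/7$. Hence $\tilde M\le\eta L$ or $\tilde M\ge W-\eta L$ at that time.

Initially $M\ge e^{-1/2}(2-\gamma)L\ge L$ and $\tilde M=M+o(L)$, so (i) excludes the first case. Thus $\tilde M\ge W-2\eta L$ at time $T$. By \eqref{basic} and \eqref{crude}, $M\ge W-3\eta L$ at time $T$ with probability $1-o(1)$. Since $w_i\ge e^{-2}$ on $[-2L,2L]$, this interval then contains at most $3e^2\eta L\le\gamma L$ defectors. The energy condition for blocks $\pm1$ follows from \eqref{crude} and Markov's inequality.
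\end{proof}

\subsection{From blocks to the whole population}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
Take $N=8L$, so that some block $z_0$ is good at time $0$. Consider the points $(z,n)$ with $z-z_0+n$ even. For $n\ge0$, call $(z,n)$ \emph{closed} if block $z$ is good at time $nT$ but blocks $z\pm1$ are not both good at time $(n+1)T$. All other points, including those with $n<0$, are \emph{open}. We claim that for every finite set $F$,
\begin{equation}\label{peierls}
\Prob(\text{all points of }F\text{ are closed})\le p^{|F|/6}.
\end{equation}

For $\xi\in\{0,1\}^\Lambda$, let $V(t,\xi)$ be the largest probability, over all controls, that blocks $\pm1$ are not both good at time $T$, given the state $\xi$ at time $t$. This is a control problem with finitely many states and actions. So $\partial_tV+\max_b\gen^bV=0$, where $\gen^b$ is the generator in $\Lambda$ with boundary values $b$.

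Take a product of translates of $V$ over disjoint boxes. Each switch changes at most one factor, so the product is a supermartingale for the process on $\Z$. By Lemma~\ref{lem:block}, any $m$ points of one row with disjoint boxes are therefore all closed with conditional probability at most $p^m$, given the past. In each row of $F$, a suitable residue class of $z$ modulo $12$ keeps a sixth of the points and has disjoint boxes. Conditioning row by row proves \eqref{peierls}.

We use the contour bound for oriented percolation \cite[Thm.~4.1]{durrett}: if every finite set $F$ is closed with probability at most $p_1^{|F|}$, then a given point starts an infinite open path with probability tending to one as $p_1\to0$.

Apply this to the coarser oriented lattice with steps $(1,3)$ and $(3,3)$. Declare a point of it open if the six original points reachable from it in at most two steps are open. Each original point is used at most three times, so \eqref{peierls} gives the hypothesis with $p_1=6p^{1/18}$. With probability $1-o(1)$, an open path thus leaves $(z_0,0)$ and moves to the right at speed at least $1/3$. The same is true backward in time from any point $(z,n)$.

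For fixed $z$ and large $n$, the forward path is left of the backward path at level $0$ and right of it at level $n$. So the paths meet, and an open path joins $(z_0,0)$ to $(z,n)$. Along it all blocks are good.

The estimates are uniform in $T$, and every large time has the form $nT$. At most $|J|/L$ blocks of the right parity cover $J$. The expected fraction of defectors in $J$ is therefore eventually at most $\gamma+o(1)$, where $o(1)$ refers to $\delta\to0$. Running the argument with $\gamma/2$ gives the first assertion. The second follows from Fatou's lemma and translation invariance, since $N$ consecutive cooperators occur almost surely.
\end{proof}

\subsection{The maximal level of cooperation}

We return to the original time scale, with revisions at rate one.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
An agent can cooperate at time $t$ only if it has not yet revised, or if its last revision was not a lapse. These events are independent across agents, and each has probability at most $\zeta+e^{-t}$. This proves (a).

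For (b), take a large integer $m$ and $r=m^2$. Call cubes of side $m$ \emph{cells} and cubes of side $r$ \emph{districts}. The rule is as follows.
\begin{quote}
A herding agent $i$ switches if and only if every district containing $i$ contains a cell that avoids $i$ and in which everybody plays $\theta_i$.
\end{quote}
It is label-blind and has all lattice symmetries. Call $i$ \emph{ready} if it meets the condition. A ready cooperator needs a cell of cooperators in a given district. By the independence just noted, this has probability at most $r^d(\zeta+e^{-t})^{m^d}$.

Call a district \emph{marked} if it contains a cell of defectors. By the rule, a marked district stays marked. Since $\zeta<1$, lapses mark a district in each time unit with probability bounded below. So with probability tending to one, all districts meeting $Q$ are marked.

On this event, let $i\in Q$ be a defector who is not ready. Some district containing $i$ has no cell of defectors that avoids $i$. As this district is marked, $i$ lies in a cell of defectors. The district also contains the cube with opposite corners $i$ and $i+\lfloor r/2\rfloor e$, for some $e\in\{\pm1\}^d$. For $m\le x\le r/4$, every cell containing $i+xe$ lies in this cube and avoids $i$. Hence $i+xe$ lies in no cell of defectors.

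It follows that two such agents with the same $e$, on one line of direction $e$, are fewer than $m$ or more than $r/4$ steps apart. Each line carries at most $4m$ of them in $Q$, and at most $dr^{d-1}$ lines of direction $e$ meet $Q$. So defectors who are not ready make up at most a fraction $4d2^d/m$ of $Q$.

The expected fraction $f(t)$ of cooperators in $Q$ therefore satisfies, as $t\to\infty$,
\[
\frac{df}{dt}\ge\zeta(1-f)-(1-\zeta)f-\frac{4d2^d}{m}-m^{2d}(1-\gamma)^{m^d}-o(1).
\]
The first two terms add up to $\zeta-f$. Choose $m$ so that the next two have total size at most $\gamma$.
\end{proof}

\section{Mean-field investigations}

Both spatial structure and a non-monotone response are needed in Theorem~\ref{thm:line}. With $n$ randomly drawn partners, a counting rule has the mean-field equation
\begin{equation}\label{mf}
\frac{df}{dt}=\zeta\big[(1-f)\Phi(f)-f\Phi(1-f)\big]-(1-\zeta)f,\qquad
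\Phi(f)=\sum_{k=0}^n\binom nk f^k(1-f)^{n-k}g(k).
\end{equation}

\begin{proposition}\label{prop}
Let $\zeta<1$ and $f(0)\le1/2$.

\textup{(a)} For every $g$, the solution of \eqref{mf} satisfies $f(t)\le1/2$ for all $t$.

\textup{(b)} On any regular network, if $g$ is nondecreasing and the initial strategies are independent with density $f(0)$, then $\Prob(\theta_i(t)=1)\le1/2$ for all $i$ and $t$.
\end{proposition}

\begin{proof}
At $f=1/2$ the right side of \eqref{mf} equals $-(1-\zeta)/2$, which proves (a). In (b) the system is attractive \cite[Ch.~III]{liggett}. It is therefore dominated by the system without lapses started from density $1/2$. By symmetry, that system has all marginals equal to $1/2$.
\end{proof}

Part (a) covers the symmetric table of rates in \cite{smt}. The mean-field equation obtained there for $\alpha_1=1/4$ is
\[
\frac{df}{dt}=f\big\{\zeta\big[1+3f(1-f)^2(2\alpha_2-1)\big]-1\big\},
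\]
and it can cross $1/2$. It corresponds to ties in which a defector switches with probability $\alpha_2$ and a cooperator with probability $1-\alpha_2$. For $\alpha_2\ne1/2$ this rule is not label-blind.

\section{Conclusions}

Herding can select cooperation without knowing which strategy it is. On the line, counting six neighbors is enough when strategic decisions are sufficiently rare, and no agent ever has to herd against a majority. As anticipated in \cite{smt}, ties are decisive. They need not be broken in a preferred direction, provided that agents respond to them much faster than to clear majorities. The lapses then supply the direction.

For general label-blind rules of finite range the answer is exact. In every dimension and for every $\zeta<1$, the supremum of the attainable long-run levels of cooperation is $\zeta$. Such rules can therefore produce a lasting cooperative majority precisely when $\zeta>1/2$.

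Our result for counting rules has two limitations. It concerns one neighborhood in one dimension, and it gives no numerical value for $\zeta_0$. We have not shown that a counting rule reverses selection on the square lattice, in particular with the four neighbors used in \cite{smt}. That question remains open.

\end{document}
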